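# Optimal preconditioning from a single low precision sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb R^{n\times n}$ be positive semidefinite with eigenvalues $\lambda_i$, and let $\mu>0$. Carson and Daužickaitė precondition $A+\mu I$ with a Nyström approximation built from one product $A\Omega$ computed in low precision. We ask how good any preconditioner built from this product can be. Suppose that $\Omega$ has $k\le n/2002$ columns, that the product carries a worst-case error of norm $\delta$, and that at least half of the eigenvalues are at most $\mu$. For every such spectrum, we prove that no method can guarantee a condition number below a constant times
$$1+\frac1\mu\max_i\min\Big\{\lambda_i,\frac{(\tau+\delta)^2}{\lambda_i}\Big\},$$
where $\tau$ is an explicit measure of the eigenvalues beyond the $2k$th.

A new limited memory preconditioner attains this value up to a constant factor, with high probability, from $8k+4$ columns when the steps after the product are exact. It is given $\delta$ and the mean of the trailing eigenvalues; the mean is not needed if $\operatorname{rank}A\le n/2$. The Nyström preconditioner with the standard shift is not optimal. We construct diagonal matrices on which, with unit roundoff $u_p$, its condition number is at least of order $\sqrt{k/n}\,(u_p/\mu)^2$, whereas the new one gives $O(1+u_p/\mu)$. The example also shows that one of the upper bounds of Carson and Daužickaitė needs a correction.

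## 1. Introduction

We study preconditioners for the system $(A+\mu I)x=b$, where $\mu>0$ and $A\in\mathbb R^{n\times n}$ is symmetric positive semidefinite with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. The quality of a symmetric positive definite (SPD) preconditioner $P$ is measured by
$$\kappa_A(P)=\kappa_2\big(P^{-1/2}(A+\mu I)P^{-1/2}\big).$$
When access to $A$ is expensive, it is attractive to build $P$ from a single sketch $A\Omega$ with $\Omega\in\mathbb R^{n\times k}$, as in randomised Nyström preconditioning [11].

Carson and Daužickaitė [5] reduce the cost further by computing the sketch in a low precision $u_p$. They analyse the rounding errors in the shifted Nyström algorithm of [17], propose the heuristic $u_p\ll n^{-1/2}\lambda_k/\lambda_1$, and bound the condition number for the resulting limited memory preconditioner (LMP). These results concern one algorithm. They do not say which losses are caused by that algorithm and which are forced by the data.

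We separate the two. The answer involves the function
$$\phi(t)=\max_{1\le i\le n}\min\{\lambda_i,\ t^2/\lambda_i\},\qquad t\ge0, \tag{1.1}$$
to which zero eigenvalues contribute zero, and the quantities
$$\tau_r(\alpha)=\lambda_r+\Big(\frac1r\sum_{j\ge r}(\lambda_j-\alpha)^2\Big)^{1/2},\qquad \tau_r=\tau_r(\alpha_r), \tag{1.2}$$
where $\alpha_r$ is the mean of $\lambda_r,\dots,\lambda_n$. Our contributions are the following.

- **A lower bound for all methods.** Let $n\ge2002k$ and let at least half of the eigenvalues be at most $\mu$. With $k$ columns and a worst-case error of norm $\delta$, no single-pass method can guarantee a condition number below a constant times $1+\phi(\tau_{2k+1}+\delta)/\mu$. This holds for each spectrum separately, even if the method knows the spectrum (Theorem 2.2).
- **A matching preconditioner.** Given $\delta$, $\alpha_{2k+1}$ and a Gaussian sketch with $8k+4$ columns, one SVD yields an LMP that attains this value up to a constant with high probability (Theorem 3.1). If $\operatorname{rank}A\le n/2$, the mean can be replaced by zero.
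- **Examples under rounding to nearest.** Storing $A$ in precision $u_p$ can force a condition number of order $u_p\|A\|_2/\mu$ on every method (Proposition 4.1). On explicit diagonal matrices, the preconditioner of [5] is worse than the new one by an unbounded factor, and can be worse than no preconditioner (Theorem 4.2).

The bounds say that only eigenvalues near the level $\tau+\delta$ are harmful. An eigenvalue $\lambda$ far above this level costs just $(\tau+\delta)^2/(\lambda\mu)$.

As in [5], our bounds concern condition numbers, which give only an upper estimate of conjugate gradient iteration counts. Our absolute constants are large and have not been optimised.

Section 2 reviews earlier bounds, sets up the model and proves the lower bound. Section 3 presents the new preconditioner and discusses the choice of precision. The examples are in Section 4, and Section 5 concludes.

## 2. Single-pass preconditioning

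Given a rank-$k$ approximation $U\Theta U^T$ of $A$ with $U^TU=I$, the spectral LMP is
$$P=I-UU^T+\frac1{\alpha+\mu}U(\Theta+\mu I)U^T. \tag{2.1}$$
The Nyström preconditioner takes $U\Theta U^T$ to be the Nyström approximation $A_N$ and $\alpha$ to be the last diagonal entry of $\Theta$. In exact arithmetic, Frangella, Tropp and Udell [11] prove $\kappa_A(P)\le1+(\alpha+\|A-A_N\|_2)/\mu$. Their estimate of $\|A-A_N\|_2$ involves the sum of the trailing eigenvalues. Theorem 3.1 of [5] adds the finite precision error to this bound.

The closest upper bound to ours is due to Balabanov et al. [2, (1.5) and Lemma 2.1]. For an exact Gaussian sketch with $2r+2$ columns, their range deflation preconditioners give a condition number of order at most
$$\frac1{\lambda_n+\mu}\Big(\lambda_r+\mu+\Big(\frac1r\sum_{j\ge r}(\lambda_j+\mu)^2\Big)^{1/2}\Big). \tag{2.2}$$
Thus the sum of squares in (1.2) already appears in [2]. Theorem 3.1 below allows an inexact sketch and removes the term $\mu\sqrt{n/r}$ implicit in (2.2). It also replaces $\tau$ by $\phi(\tau)$, which is never larger and can be much smaller.

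The sensitivity of particular preconditioners to inexact spectral information is studied in [10, 12, 14], and the stability of column-sampling Nyström methods in [4]. On the side of lower bounds, [11, Appendix B] treats preconditioners that are constant off the dominant eigenspace, and [9] bounds the number of products needed to solve a system. We are not aware of an earlier lower bound covering all preconditioners computable from a sketch.

### 2.1. The model

A *single-pass method with $k$ columns* is a measurable procedure of the following form.

1. It draws $\Omega\in\mathbb R^{n\times k}$ independently of $A$, from any distribution with $\mathbb E\|\Omega\|_F^2\le n$.
2. It receives $\widehat Y=A\Omega+\Delta$, where $\Delta$ may depend on $A$ and $\Omega$ and has norm at most $\delta$.
3. It returns an SPD matrix $P$, computed from $\Omega$, $\widehat Y$ and further random bits.

The method may know $\mu$, $\delta$ and all eigenvalues of $A$, and its computational cost is unrestricted. A normalisation of $\Omega$ is needed because rounding errors scale with $\Omega$. Ours admits matrices with independent $N(0,1/k)$ entries.

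A normwise bound on $\Delta$ is also all that the error analysis in [5] uses about the low precision product. Our lower bound holds when $\|\Delta\|_F\le\delta$, and our upper bound needs only $\|\Delta\|_2\le\delta$. We relate $\delta$ to $u_p$ in Section 3.2.

### 2.2. Preliminary results

Vector norms are Euclidean, and $\preceq$ denotes the semidefinite order. The function $\phi$ is nondecreasing and satisfies
$$\phi(t)\le t,\qquad \phi(Kt)\le K^2\phi(t)\ \text{ for }K\ge1,\qquad \phi(t)\ge\lambda_i\ \text{ if }\lambda_i\le t. \tag{2.3}$$
In particular,
$$\max\{\phi(\tau),\phi(\delta)\}\le\phi(\tau+\delta)\le4\max\{\phi(\tau),\phi(\delta)\}. \tag{2.4}$$
For nonzero $x$ and $y$, the variational characterisation of eigenvalues gives
$$\kappa_A(P)\ge\frac{x^T(A+\mu I)x}{x^TPx}\cdot\frac{y^TPy}{y^T(A+\mu I)y}. \tag{2.5}$$
The next lemma shows that one preconditioner cannot serve several sufficiently different matrices.

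**Lemma 2.1.** *Let $A_1,\dots,A_m$ be positive semidefinite, let $z_1,\dots,z_m$ be unit vectors, and let $a\ge0$. Suppose that one of the following holds for all $j\ne l$:*

*(i) $z_l^TA_lz_l\ge a$ and $z_j^TA_lz_j\le\mu$;*

*(ii) $z_l^TA_lz_l\le\mu$ and $z_j^TA_lz_j\ge a$.*

*Then every SPD matrix $P$ satisfies $\kappa_{A_l}(P)\ge\frac12(1+a/\mu)$ for all but at most one $l$.*

*Proof.* In case (i), choose $j$ to maximise $z_j^TPz_j$, and for $l\ne j$ use (2.5) with $x=z_l$ and $y=z_j$. In case (ii), choose $j$ to minimise $z_j^TPz_j$, and use $x=z_j$ and $y=z_l$. ∎

We use two standard facts about a matrix $G$ with independent standard normal entries. Each holds with probability at least $1-2e^{-\epsilon^2/2}$, for any $\epsilon>0$.

**(G1)** If $G$ is $r\times k$ with $r\le k$, its singular values lie within $\sqrt r+\epsilon$ of $\sqrt k$ [8, Theorem II.13].

**(G2)** Let $G$ be $n\times k$, let $M$ be fixed, and let $m=\mathbb E\|Mg\|\le\|M\|_F$ for a standard normal vector $g$. Then
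$$\big|\,\|MGx\|-m\,\big|\le\|M\|_2(\sqrt k+\epsilon)\quad\text{for all unit vectors }x.$$

For (G2), Gordon's inequalities [13] place the expectations of the maximum and minimum of $\|MGx\|$ within $\|M\|_2\sqrt k$ of $m$. Both extrema are $\|M\|_2$-Lipschitz in $G$, so Gaussian concentration applies.

### 2.3. The lower bound

**Theorem 2.2.** *Let $k\ge1$, $n\ge2002k$, $\mu>0$ and $\delta\ge0$. Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$, at least half of which are at most $\mu$. For every single-pass method with $k$ columns, there are a matrix $A$ with these eigenvalues and an error $\Delta=\Delta(\Omega)$ with $\|\Delta\|_F\le\delta$ such that, with probability at least $9/10$,*
$$\kappa_A(P)\ge\frac12\Big(1+\frac{\phi(\tau_{2k+1}+\delta)}{1312\,\mu}\Big). \tag{2.6}$$

The probability is over the randomness of the method. The hypothesis on the spectrum describes the usual setting for an LMP, in which the small eigenvalues are controlled by $\mu$.

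The centring in (1.2) is essential. If $A-\alpha I$ is positive semidefinite of low rank and $\alpha$ is known, an exact sketch determines $A$, although $\tau_r(0)$ is at least of order $\alpha\sqrt{n/r}$.

*Proof.* Parts 1 and 2 treat an exact sketch. We show that the method cannot do better than the compression of $A$ to the subspace it has not seen, and then estimate the norm of this compression. The use of rotational invariance in Part 1 follows lower bounds for matrix–vector algorithms such as [1, 16]. Part 3 hides a rotation of one eigenvector in the error $\Delta$.

Throughout, $A=W\Lambda W^T$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $W$ is Haar distributed and independent of the method. Averaging over $W$ at the end gives a fixed matrix.

*Part 1. The unseen subspace.* Take $\Delta=0$, and condition on $\Omega$ and on the method's random bits. Let $\mathcal S$ be a $k$-dimensional subspace containing the range of $\Omega$. Let $H$ be the compression of $A$ to $(\mathcal S+A\mathcal S)^\perp$, and set $a(A)=\|H\|_2$. We claim that
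$$\kappa_A(P)\ge\tfrac12\big(1+a(A)/\mu\big)\quad\text{with probability at least }19/20. \tag{2.7}$$

By interlacing, $H$ has at least $n/2-2k\ge20$ eigenvalues that are at most $\mu$. Choose orthonormal eigenvectors $x_1,\dots,x_{20}$ of $H$ such that $x_1$ has eigenvalue $a(A)$ and the others have eigenvalues at most $\mu$. Let $Q_l$ exchange $x_1$ and $x_l$ and fix their orthogonal complement, with $Q_1=I$.

Let $O$ be independent of $A$ and Haar distributed on the group $\mathcal G$ of orthogonal matrices that fix $\mathcal S$ pointwise. Define
$$A_l=(OQ_l)A(OQ_l)^T,\qquad z_l=Ox_l.$$
Since $Q_l\in\mathcal G$, the matrix $OQ_l$ is Haar distributed on $\mathcal G$ conditionally on $A$. Hence each $A_l$ has the same distribution as $A$. Moreover, $a(A_l)=a(A)$, because $a$ is invariant under conjugation by $\mathcal G$.

The matrix $Q_l$ fixes the columns of both $\Omega$ and $A\Omega$, so $A_l\Omega=OA\Omega$ for every $l$. The method therefore returns the same $P$ for all twenty matrices. Condition (i) of Lemma 2.1 holds with $a=a(A)$, so the inequality in (2.7) fails for at most one of them. The twenty failure probabilities are equal, which proves (2.7).

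*Part 2. The norm of the compression.* We show that
$$a(A)\ge\phi(\tau_{2k+1})/328\quad\text{with probability at least }19/20. \tag{2.8}$$
Write
$$J=\{2k+1,\dots,n\},\quad N=n-2k,\quad \alpha=\alpha_{2k+1},\quad V=\sum_{j\in J}(\lambda_j-\alpha)^2,\quad\rho=\sqrt{V/k}.$$
Then $\tau_{2k+1}\le\lambda_{2k+1}+\rho$, and interlacing gives $a(A)\ge\lambda_{2k+1}$. If $\rho^2\le2000\lambda_{2k+1}^2$, then $\phi(\tau_{2k+1})\le\tau_{2k+1}\le46\,a(A)$, and (2.8) holds.

Suppose instead that $\rho^2>2000\lambda_{2k+1}^2$. Then $\phi(\tau_{2k+1})\le4\phi(\rho)$. Let $i$ attain the maximum that defines $\phi(\rho)$. If $i\in J$, then $\phi(\rho)\le\lambda_{2k+1}\le a(A)$ and we are done. So assume that $i\le2k$.

We work in the eigenbasis of $A$. There $\mathcal S$ is distributed as the range of an $n\times k$ standard Gaussian matrix $G$, whose rows we denote by $g_j^T$. Thus $\mathcal S+A\mathcal S$ is the range of
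$$M=\big[\,N^{-1/2}G,\ \ V^{-1/2}(\Lambda-\alpha I)G\,\big].$$
The $j$th row of $M$ is the transpose of $f_j=d_j\otimes g_j$, where $d_j=(N^{-1/2},\,V^{-1/2}(\lambda_j-\alpha))^T$. Since $\alpha$ is the mean over $J$,
$$\sum_{j\in J}d_jd_j^T=I_2,\qquad \|d_j\|^2\le\frac1N+\frac{\lambda_{2k+1}^2}V\le\frac1{1000k}\quad(j\in J). \tag{2.9}$$
Let $M_J$ consist of the rows indexed by $J$. Appendix A shows that (2.9) implies $M_J^TM_J\succeq\frac12I$ with probability at least $39/40$. By Markov's inequality, $\|g_i\|^2\le40k$ with probability at least $39/40$.

On these two events, define $z\in\mathbb R^n$ by $z_i=1$ and $z_J=-M_J(M_J^TM_J)^{-1}f_i$, with all other entries zero. Then $M^Tz=0$, so $z$ lies in the unseen subspace. Using $0\le\alpha\le\lambda_i$, we find
$$\|z\|^2\le1+2\|f_i\|^2\le1+80k\Big(\frac1N+\frac{\lambda_i^2}V\Big)\le2+80\frac{\lambda_i^2}{\rho^2}.$$
Since $z^T\Lambda z\ge\lambda_i$, we obtain
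$$a(A)\ge\frac{\lambda_i}{2+80\lambda_i^2/\rho^2}\ge\frac{\phi(\rho)}{82}.$$
This proves (2.8). Together, (2.7) and (2.8) show that, with probability at least $9/10$,
$$\kappa_A(P)\ge\frac12\Big(1+\frac{\phi(\tau_{2k+1})}{328\mu}\Big). \tag{2.10}$$

*Part 3. The error in the sketch.* We construct a second instance for which the condition number is at least
$$\frac12\Big(1+\frac{\phi(\delta)}{51\mu}\Big) \tag{2.11}$$
with probability at least $9/10$. Let $\lambda$ be an eigenvalue that attains $\phi(\delta)$, with unit eigenvector $v$ taken from the columns of $W$. If $\lambda\le\mu$, then (2.11) is at most one and there is nothing to prove.

Otherwise, take columns $w_1,\dots,w_{20}$ of $W$ with eigenvalues $\lambda'_l\le\mu$. Define an angle $\psi$ by $\sin\psi=\frac17\min\{1,\delta/\lambda\}$, and set
$$v_l=v\cos\psi+w_l\sin\psi,\qquad z_l=w_l\cos\psi-v\sin\psi.$$
Let $A_l$ be obtained from $A$ by replacing the eigenvectors $v,w_l$ with $v_l,z_l$. Then $z_l^TA_lz_l\le\mu$, and for $j\ne l$,
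$$z_j^TA_lz_j\ge\lambda(v_l^Tz_j)^2=\lambda\sin^2\psi\cos^2\psi\ge\phi(\delta)/51.$$
So condition (ii) of Lemma 2.1 holds with $a=\phi(\delta)/51$.

We have $A_l-A=(\lambda-\lambda'_l)(v_lv_l^T-vv^T)$. This matrix acts in the span of $v$ and $w_l$, and its norm is at most $\lambda\sin\psi\le\delta/7$. Hence
$$\|(A_l-A)\Omega\|_F\le\tfrac17\delta\,\|[v,w_l]^T\Omega\|_F,\qquad \mathbb E\|[v,w_l]^T\Omega\|_F^2=\tfrac2n\,\mathbb E\|\Omega\|_F^2\le2.$$
By Markov's inequality, $\|(A_l-A)\Omega\|_F\le\delta$ with probability at least $19/20$.

Now draw $l$ uniformly and let $A_l$ be the input. Take $\Delta=(A-A_l)\Omega$ if this has Frobenius norm at most $\delta$, and $\Delta=0$ otherwise. In the first case the method returns its output for the data $(\Omega,A\Omega)$, which does not depend on $l$. By Lemma 2.1, that output has condition number below (2.11) for at most one $l$. The total failure probability is at most $1/20+1/20$, and averaging fixes $W$ and $l$.

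Finally, use the first instance if $\phi(\tau_{2k+1})\ge\phi(\delta)$ and the second otherwise. Then (2.4), (2.10) and (2.11) give (2.6). ∎

## 3. A preconditioner that attains the bound

The Nyström method inverts $\Omega^T\widehat Y$, and needs a stabilising shift to do so safely. For preconditioning, an approximation within constant factors is enough, and the inversion can be avoided. The matrix $\widehat Y\widehat Y^T$ approximates $A^2$ in this sense above the level $\tau+\delta$. Such an approximation survives taking square roots.

Singular values of the sketch were used as eigenvalue estimates for an LMP in the *ritzit* method of [7]. The new ingredient in Algorithm 3.1 is the shrinkage in steps 3 and 4, together with its analysis.

> **Algorithm 3.1.** Single-pass square root preconditioner
>
> **Input:** $A$, $\mu>0$, a sketch size $4\le k\le n$, an error bound $\delta\ge0$, and a centre $\alpha\ge0$ (by default $\alpha=0$).
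>
> 1. Draw $\Omega\in\mathbb R^{n\times k}$ with independent $N(0,1/k)$ entries, and compute $\widehat Y=A\Omega+\Delta$ in low precision.
> 2. Compute the economy size SVD $Z=\widehat Y-\alpha\Omega=U\Sigma V^T$.
> 3. Set $r=\lfloor k/4\rfloor$, $\ t=\sigma_r(Z)+2\delta$, $\ \beta=\mu+\alpha$ and $s=t^2/\beta$.
> 4. Return $P=\beta I+U\big((\Sigma^2+s^2I)^{1/2}-sI\big)U^T$.

The matrix $P/\beta$ has the form (2.1), with $\Theta=(\Sigma^2+s^2I)^{1/2}-sI+\alpha I$. As for the Nyström preconditioner, it takes $O(nk^2)$ operations to build after the product and $O(nk)$ to apply.

### 3.1. Bound on the condition number

**Theorem 3.1.** *Let $A$ be positive semidefinite, $4\le k\le n$, $r=\lfloor k/4\rfloor$ and $0\le\alpha\le\lambda_r$. Assume that steps 2–4 of Algorithm 3.1 are exact. With probability at least $1-4e^{-k/32}$, simultaneously for all $\Delta$ with $\|\Delta\|_2\le\delta$,*
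$$\kappa_A(P)\le C\Big(1+\frac{\phi(\tau_r(\alpha)+\delta)}\mu\Big), \tag{3.1}$$
*where $C$ is an absolute constant.*

With $8k+4$ columns we have $r=2k+1$. For $\alpha=\alpha_r$, the bound (3.1) then agrees with the lower bound (2.6) for $k$ columns, up to a constant factor.

The default $\alpha=0$ uses no information about the spectrum. It gives the same conclusion whenever the standard deviation of $\lambda_r,\dots,\lambda_n$ is at least a fixed multiple of their mean. For example, if $\operatorname{rank}A\le n/2$, at least half of these numbers vanish, and the Cauchy–Schwarz inequality gives $\tau_r(0)\le\sqrt2\,\tau_r$.

*Proof.* Let $T=A-\alpha I$, so that $Z=T\Omega+\Delta$. We first compare $ZZ^T$ with $T^2$. Comparisons of this type are familiar from approximate matrix multiplication [6]; here the level $t$ is read off from the inexact data. We then pass to square roots, which reduces the theorem to a scalar inequality.

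*Part 1. Comparing the squares.* Write $T=T_1+T_2$, where $T_1$ contains the $r-1$ eigenvalues of largest modulus. Let $W_1$ hold orthonormal eigenvectors for the $r$ eigenvalues of largest modulus. Set
$$b=\|T_2\|_2=\sigma_r(T),\qquad\eta=\|T_2\Omega\|_2,\qquad\sigma=\sigma_r(T\Omega).$$
Apply (G1) and (G2) with $\epsilon=\sqrt k/4$. With the stated probability, the singular values of $W_1^T\Omega$ lie in $[\frac14,\frac74]$, and
$$\big|\,\|T_2\Omega x\|-m\,\big|\le\tfrac54b\quad\text{for all unit }x, \tag{3.2}$$
where $m\le\|T_2\|_F/\sqrt k$ is a constant. The rest of the proof is deterministic.

We have three bounds on $\sigma$:

- $\sigma\le\eta$, because $T_1\Omega$ has rank less than $r$;
- $\sigma\ge\sigma_r(W_1^TT\Omega)\ge b/4$;
- $\sigma\ge\sigma_k(T\Omega)\ge m-\frac54b$, by (3.2) and $\|T\Omega x\|\ge\|T_2\Omega x\|$.

Consequently $\eta\le m+\frac54b\le\sigma+\frac52b\le11\sigma$. Weyl's inequality gives $\sigma+\delta\le t\le\sigma+3\delta$, and therefore
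$$b\le4t,\qquad\|T_2\Omega+\Delta\|_2\le11t. \tag{3.3}$$

For $j\ge r$ we have $|\lambda_j-\alpha|\le\lambda_r$. The Eckart–Young theorem thus gives $b\le\lambda_r$ and $\|T_2\|_F^2\le\sum_{j\ge r}(\lambda_j-\alpha)^2$. It follows that
$$t\le m+\tfrac54b+3\delta\le3\big(\tau_r(\alpha)+\delta\big). \tag{3.4}$$

For any $x\in\mathbb R^n$, write $Z^Tx=\Omega^TT_1x+(T_2\Omega+\Delta)^Tx$. The vector $T_1x$ lies in the range of $W_1$, so $\frac14\|T_1x\|\le\|\Omega^TT_1x\|\le\frac74\|T_1x\|$. With (3.3), this gives
$$\|Z^Tx\|\le\tfrac74\|Tx\|+11t\|x\|,\qquad \|Tx\|\le\|T_1x\|+b\|x\|\le4\|Z^Tx\|+48t\|x\|.$$
By the Cauchy–Schwarz inequality,
$$ZZ^T\preceq125\,(T^2+t^2I),\qquad T^2\preceq2320\,(ZZ^T+t^2I). \tag{3.5}$$

*Part 2. Taking square roots.* Let $h(x)=\sqrt{x+s^2}-s$ for $x\ge0$. Then $P=h(ZZ^T)+\beta I$. We compare it with $P_*=h(T^2)+\beta I$.

The function $h$ is operator monotone, because the square root is [3, Chapter V]. It is also concave, with $h(0)=0$ and $h(t^2)\le\beta/2$. Hence, for $K\ge2$,
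$$h\big(K(x+t^2)\big)+\beta\le K\big(h(x)+h(t^2)\big)+\beta\le K\big(h(x)+\beta\big).$$
Applying $h$ to (3.5) therefore gives $P\preceq125P_*$ and $P_*\preceq2320P$. So
$$\kappa_A(P)\le125\cdot2320\;\kappa_A(P_*). \tag{3.6}$$

*Part 3. The scalar inequality.* The matrix $P_*$ commutes with $A$. To an eigenvalue $\lambda$ of $A$ it assigns the eigenvalue $p=h(x^2)+\beta$, where $x=|\lambda-\alpha|$. Since $h(x^2)\le x$,
$$p\le\lambda+\mu+2\alpha\le\frac{2\beta}\mu(\lambda+\mu). \tag{3.7}$$

For the other direction, if $\lambda\le2\alpha$ then $\lambda+\mu\le2\beta\le2p$. Otherwise $x\ge\lambda/2$, and
$$h(x^2)\ge\frac{x^2}{x+2s}\ge\frac{\lambda^2}{2\lambda+8s}.$$
Using this, $p\ge\beta$ and $s=t^2/\beta$, we obtain
$$\frac\lambda p\le\min\Big\{\frac\lambda\beta,\ 2+\frac{8t^2}{\beta\lambda}\Big\}\le2+\frac{8\phi(t)}\beta.$$
In both cases $(\lambda+\mu)/p\le3+8\phi(t)/\beta$. Combining this with (3.7) gives
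$$\kappa_A(P_*)\le\frac{6\beta+16\phi(t)}\mu.$$

Let $\Phi=\phi(\tau_r(\alpha)+\delta)$. By (2.3) and (3.4), we have $\phi(t)\le9\Phi$ and $\alpha\le\lambda_r\le\Phi$. Thus $\kappa_A(P_*)\le6+150\,\Phi/\mu$, and (3.6) completes the proof. ∎

### 3.2. Choosing the precision

If the whole product is computed in precision $u_p$ from stored inputs, the worst-case bound used in [5] is
$$\|\Delta\|_F\le\frac{nu_p}{1-nu_p}\|A\|_F\|\Omega\|_F.$$

The factors of $n$ disappear if $A$, $\Omega$ and the result are rounded to precision $u_p\le1/8$, but the inner products are accumulated exactly. Assume no underflow or overflow. Write the rounded inputs as $A+F$ and $\Omega+\Xi$, and the final rounding error as $\Delta'$. Then
$$\Delta=F(\Omega+\Xi)+A\Xi+\Delta'.$$
Under rounding to nearest, both $\Xi$ and $\Omega+\Xi$ have independent symmetric entries. A matrix $X\in\mathbb R^{n\times k}$ with independent centred entries of variance at most $c^2/k$ satisfies $\mathbb E\|MX\|_F^2\le c^2\|M\|_F^2$. Hence
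$$\big(\mathbb E\|\Delta\|_F^2\big)^{1/2}\le u_p\big((1+u_p)+1+(1+u_p)^2\big)\|A\|_F\le4u_p\|A\|_F.$$
So $\delta=40u_p\|A\|_F$ is valid with probability at least $0.99$.

Now assume the hypotheses of Theorem 2.2, and ignore constant factors, including those in the sketch size. By (2.4), the error in the sketch is harmless exactly when $\phi(\delta)\le\mu+\phi(\tau)$. Note that
$$\phi(\delta)\le K\quad\Longleftrightarrow\quad A\text{ has no eigenvalue in the interval }(K,\ \delta^2/K).$$

When $\delta$ is of order $u_p\|A\|_F$, this gives two simple sufficient conditions.

- For any spectrum, it suffices that $u_p\lesssim\mu/\|A\|_F$.
- If every eigenvalue above $\mu$ is at least $\lambda_*$, it suffices that $u_p\lesssim\sqrt{\mu\lambda_*}/\|A\|_F$.

The second condition resembles the square root tolerance for deflation subspaces in [14]. Neither condition contains the factor $n^{-1/2}$ or requires $\lambda_k>0$, as the heuristic of [5] does. That heuristic was designed for the Frobenius norm error of the approximation, which is a different requirement.

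## 4. Examples in floating point arithmetic

Theorem 2.2 allows an adversarial error. We now consider actual rounding to nearest in a binary format with unit roundoff $u_p\le1/8$. As in [5], we assume that there is no underflow or overflow.

### 4.1. Storing the matrix in low precision

**Proposition 4.1.** *Let $n\ge4$ be a power of two. There are $n-1$ positive semidefinite matrices $A_l$, each with nonzero eigenvalues $1$ and $u_p/4$, that round to the same matrix in precision $u_p$. Every SPD matrix $P$ satisfies*
$$\kappa_{A_l}(P)\ge\frac12\Big(1+\frac{u_p}{4\mu}\Big)$$
*for all but at most one $l$.*

*Proof.* Let $\mathbf 1,w_1,\dots,w_{n-1}$ be the columns of a Hadamard matrix, and set
$$A_l=\frac1n\Big(\mathbf 1\mathbf 1^T+\frac{u_p}4w_lw_l^T\Big).$$
Every entry is $(1\pm u_p/4)/n$ and rounds to $1/n$. Apply Lemma 2.1(i) with $z_l=w_l/\sqrt n$ and $a=u_p/4$. ∎

Thus the order $1+u_p\|A\|_F/\mu$, which Section 3 gives for matrices of low rank, cannot be improved in general by any method that sees only the stored matrix. This holds for any number of passes.

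### 4.2. The Nyström preconditioner

We recall Algorithm 2.1 of [5], with the choices made in its experiments. The matrix $\Omega$ has orthonormal columns. The product $\widehat Y$ is computed in precision $u_p$, after rounding $\Omega$ to that precision. One then forms
$$\nu=2u_p\|\widehat Y\|_F,\qquad Y_\nu=\widehat Y+\nu\Omega,\qquad B=\tfrac12(\Omega^TY_\nu+Y_\nu^T\Omega),$$
and computes
$$Y_\nu B^{-1}Y_\nu^T=U\Sigma^2U^T,\qquad\Theta=\max(0,\Sigma^2-\nu I).$$
The approximation is $\widehat A=U\Theta U^T$. The preconditioner $\widehat P$ is (2.1) with $\alpha=\widehat\lambda_k$, the last diagonal entry of $\Theta$. We take all steps after the product to be exact.

**Theorem 4.2.** *Let $k\ge3$ and $q=\sqrt{k/n}$, with $u_p^2\le q\le1/8$. Suppose that the matrix formed by the first two rows of $\Omega$ has its singular values in $[\frac34q,\frac54q]$. Let $A=\operatorname{diag}(1,\theta,0,\dots,0)$, where $\theta\le1$ is a power of two. Then $B$ is SPD, $\widehat\lambda_k=0$, and the following hold.*

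*(a) If $qu_p\le\mu\le u_p$ and $\frac12\sqrt{\mu u_p/q}<\theta\le\sqrt{\mu u_p/q}$, then*
$$\kappa_A(\widehat P)\ge\frac1{38}\Big(\frac nk\Big)^{1/4}\Big(\frac{u_p}\mu\Big)^{1/2}.$$

*(b) If $\theta=8u_p$, then for every $\mu>0$,*
$$\kappa_A(\widehat P)\ge\frac1{140}\Big(\frac kn\Big)^{1/2}\Big(\frac{u_p}\mu\Big)^2.$$

The proof is in Appendix B. If $\Omega$ is the orthonormal factor of a Gaussian matrix $G=\Omega R$, as in [5], its first two rows are those of $G$ multiplied by $R^{-1}$. By (G1), the hypothesis on $\Omega$ then fails with probability exponentially small in $k$.

For comparison, run Algorithm 3.1 on the same matrices in the same arithmetic, with $k\ge12$ and $\alpha=0$. Then $\tau_r(0)=0$. On the event in Theorem 3.1, we have $\|\Delta\|_2\le u_p\|A\Omega\|_F\le3u_p$. Taking $\delta=3u_p$ gives
$$\kappa_A(P)\le C(1+3u_p/\mu).$$

At $\mu=u_p$, this is bounded, while part (a) grows like $(n/k)^{1/4}$. For $\mu\ll qu_p$, part (b) exceeds it by a factor of order $qu_p/\mu$. Once $\mu$ is a small enough multiple of $qu_p^2$, part (b) also exceeds the unpreconditioned condition number $1+1/\mu$. These matrices have $\lambda_k=0$, so they lie outside the regime recommended by the heuristic of [5]. The comparison shows that the sketch nevertheless contains enough information to do much better.

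Part (b) also bears on the last inequality of [5, Theorem 3.1], in the arXiv version. With $E=A-A_N$ and $\mathcal E=A_N-\widehat A$, that inequality states, for all $\mu>0$,
$$\kappa_A(\widehat P)\le\big(\widehat\lambda_k+\mu+\|E\|_2+\|\mathcal E\|_2\big)\Big(\frac1{\widehat\lambda_k+\mu}+\frac{\|\mathcal E\|_2+1}{\lambda_n+\mu}\Big). \tag{4.1}$$
The errors $E$ and $\mathcal E$ do not depend on $\mu$. So in example (b) the right-hand side is $O(1/\mu)$ as $\mu\to0$, while the left-hand side is at least of order $1/\mu^2$. Thus (4.1) fails as stated.

The proof in [5, Appendix B] loses a factor when it collects its terms. It is repaired by replacing $\|\mathcal E\|_2$ in the last numerator with $\|\mathcal E\|_2/(\widehat\lambda_k+\mu)$. The repaired bound is quadratic in $1/\mu$ when $\widehat\lambda_k=\lambda_n=0$, and part (b) shows that this exponent cannot be lowered. The other bounds in that theorem are not affected.

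## 5. Conclusions

We have determined the best condition number obtainable from one inexact sketch, up to constant factors in its value and in the sketch size. The result holds under worst-case normwise errors, for every spectrum with at least half of its eigenvalues at most $\mu$, when $n$ is a sufficiently large multiple of $k$. The unresolved part of the spectrum and the error in the sketch enter only through the sum $\tau+\delta$.

The optimum is attained by shrinking the singular values of the sketch. On our examples, the shifted Nyström preconditioner loses a power of $n/k$ or of $u_p/\mu$ against it.

Several questions remain. The constants in Theorem 3.1 are far from sharp, and we have not tested Algorithm 3.1 numerically. We have not analysed rounding errors in building or applying the preconditioner after the product. It would also be useful to know for which spectra rounding to nearest attains the lower bound of Theorem 2.2, beyond the family in Proposition 4.1.

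## Appendix A. Bounding $M_J^TM_J$ from below

Fix a unit vector $\xi=(\xi_1,\xi_2)\in\mathbb R^k\times\mathbb R^k$. For $j\in J$, the variables $f_j^T\xi=g_j^T(d_{j1}\xi_1+d_{j2}\xi_2)$ are independent and centred normal. Denote their variances by $p_j$. By (2.9),
$$\sum_jp_j=1,\qquad p_j\le\|d_j\|^2\le\ell:=\frac1{1000k},$$
and hence $\sum_jp_j^2\le\ell$.

The weighted chi-squared inequality [15, Lemma 1] gives, for $x>0$,
$$\mathbb P\Big(\big|\,\|M_J\xi\|^2-1\,\big|\ge2\sqrt{\ell x}+2\ell x\Big)\le2e^{-x}.$$
For $x=10k$, the deviation is $0.22<1/4$.

The unit sphere in $\mathbb R^{2k}$ has a $\frac14$-net with at most $9^{2k}$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net [18, Lemmas 5.2 and 5.4]. Therefore $\|M_J^TM_J-I\|_2\le\frac12$, except with probability at most $2\cdot81^ke^{-10k}<1/40$.

## Appendix B. Proof of Theorem 4.2

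Write $u=u_p$ and $D=\operatorname{diag}(1,\theta)$. Let $\Omega_1$ consist of the first two rows of $\Omega$, and $\Omega_0$ of the remaining rows. Let $\widetilde\Omega_1$ be $\Omega_1$ after rounding. Multiplication by $\theta$ and addition of zeros are exact. So the first two rows of $\widehat Y$ form $D\widetilde\Omega_1$, and the others vanish.

*Preliminary estimates.* We have $\|\widetilde\Omega_1-\Omega_1\|_2\le u\|\Omega_1\|_F\le2uq$. Hence the singular values of $\widetilde\Omega_1$ lie in $[\frac12q,\frac32q]$. Also $\|\widetilde\Omega_1\|_F\le(1+u)\|\Omega_1\|_F\le2q$. It follows that
$$uq\le\nu\le4uq,\qquad \sigma_{\min}(\Omega_0)^2\ge1-\tfrac{25}{16}q^2\ge0.97,\qquad\|Y_\nu^Te_2\|\le\tfrac32\theta q+\tfrac54\nu q. \tag{B.1}$$
Moreover,
$$B=\nu I+\Omega_1^TD\Omega_1+R,\qquad\|R\|_2\le\tfrac54q\cdot2uq\le\tfrac5{16}\nu. \tag{B.2}$$
In particular, $B\succeq\frac12\nu I$.

The diagonal entries $\sigma_j^2$ of $\Sigma^2$ are the eigenvalues of the pencil $(Y_\nu^TY_\nu,B)$. For every $x$,
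$$\|Y_\nu x\|^2=\|\widehat Yx\|^2+2\nu\,x^T\Omega^T\widehat Yx+\nu^2\|x\|^2,\qquad x^TBx=x^T\Omega^T\widehat Yx+\nu\|x\|^2. \tag{B.3}$$
Since $k\ge3$, there is $x\ne0$ with $\widehat Yx=0$. For this vector the quotient of the two forms in (B.3) equals $\nu$. Thus $\sigma_k^2\le\nu$, so that $\widehat\lambda_k=0$ and $\widehat P=I+\widehat A/\mu$.

*Part (a).* Here $\theta>u/2\ge\nu$, so (B.1) gives $\|Y_\nu^Te_2\|\le3\theta q$. Since $\widehat A\preceq Y_\nu B^{-1}Y_\nu^T$,
$$e_2^T\widehat Ae_2\le\frac2\nu\cdot9\theta^2q^2\le\frac{18\theta^2q}u\le18\mu.$$
Apply (2.5) with $x=e_2$ and $y=e_3$, and use $\widehat P\succeq I$. This yields
$$\kappa_A(\widehat P)\ge\frac\theta{19\mu}\ge\frac1{38}\sqrt{\frac u{q\mu}}.$$

*Part (b).* We find one direction that $A$ sees and $\widehat A$ misses, and one for which the opposite holds.

For the first, (B.1) with $\theta=8u$ gives $\|Y_\nu^Te_2\|\le12.2\,\nu$. Let $w$ be the minimum norm solution of $\nu\Omega_0^Tw=-Y_\nu^Te_2$, and set $z=(0,1,w^T)^T$. Then $Y_\nu^Tz=0$, and
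$$\widehat Az=0,\qquad z^TAz=8u,\qquad\|z\|^2\le1+12.2^2/0.97\le155. \tag{B.4}$$

For the second, (B.3) gives the identity
$$\|Y_\nu x\|^2-2\nu\,x^TBx=\|\widehat Yx\|^2-\nu^2\|x\|^2.$$
Since $\sigma_2(\widehat Y)\ge\theta q/2=4uq\ge\nu$, this expression is nonnegative on a two-dimensional subspace. Hence $\sigma_2^2\ge2\nu$.

Let $x_1,x_2$ be the leading $B$-orthonormal eigenvectors of the pencil, so that $Y_\nu x_j=\sigma_jUe_j$. For every nonzero $x$ in their span, the Cauchy–Schwarz inequality gives
$$\widehat A\succeq\frac12\sum_{j=1}^2Y_\nu x_jx_j^TY_\nu^T\succeq\frac{Y_\nu xx^TY_\nu^T}{2\,x^TBx}.$$
Choose a unit vector $x$ in this span that is orthogonal to the first row of $\Omega$. By (B.2) and $\theta q^2\le uq\le\nu$,
$$x^TBx\le\nu+\tfrac{25}{16}\theta q^2+\tfrac5{16}\nu\le3\nu.$$
Set $y=(0,0,(\Omega_0x)^T)^T$. Then $y^TY_\nu x=\nu\|y\|^2$ and $\|y\|^2\ge0.97$. Therefore
$$Ay=0,\qquad y^T\widehat Ay\ge\frac{\nu\|y\|^4}6\ge\frac\nu7\|y\|^2. \tag{B.5}$$

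Inserting (B.4) and (B.5) into (2.5), and using $\nu\ge uq$, we conclude that
$$\kappa_A(\widehat P)\ge\frac{8u}{155}\cdot\frac\nu{7\mu^2}\ge\frac q{140}\Big(\frac u\mu\Big)^2.\qquad∎$$
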